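# Sublinear-Time Approximate COLORING from Sampled MAX CUT Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klein and Lu sped up the coloring algorithm of Karger, Motwani, and Sudan by reducing its semidefinite program to a sequence of MAX CUT programs. We ask how much of the graph has to be read. Given the adjacency matrix of an $n$-node graph, solving the coloring program takes $\Omega(n^2)$ queries. Finding a coloring takes fewer. For every fixed $\epsilon>0$ and every $q$ with $n^{2/9+\epsilon}\le q\le n$, we color any 3-colorable graph with $q$ colors in $\tilde O(n^2/q)$ expected time. This is optimal up to logarithmic factors. The same bound holds for vector $k$-colorable graphs when $k$ is a fixed integer and $q\ge n^{1-3/(k+1)+\epsilon}$. Given adjacency lists with $m$ edges, we color a 3-colorable graph with $n^{2/9+\epsilon}$ colors in $\tilde O(n+m)$ expected time.

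## 1 Introduction

Semidefinite programming underlies the best algorithms for coloring 3-colorable graphs. Wigderson [17] used $O(\sqrt n)$ colors, and Blum [6] used $\tilde O(n^{3/8})$, both by combinatorial methods. Karger, Motwani, and Sudan [11] introduced vector coloring. They colored 3-colorable graphs with $\tilde O(n^{1/4})$ colors and $k$-colorable graphs with $\tilde O(n^{1-3/(k+1)})$ colors. Blum and Karger [7] combined the two approaches to reach $\tilde O(n^{3/14})$. After further improvements, among them [12, 5], the best bound we know of is $O(n^{0.1537})$ [8]. This line of work asks only for polynomial time.

Klein and Lu [13] took up the running time. Using the framework of Plotkin, Shmoys, and Tardos [16], they reduced vector coloring to a logarithmic number of weighted MAX CUT programs, and obtained $\tilde O(nm)$ time for fixed $k$ and fixed accuracy. The MAX CUT program can now be approximated in nearly linear time [3, 14]. Hence $\tilde O(n^{1/4})$ colors are attainable in about the time needed to read the graph.

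The reduction of Klein and Lu suggests a further question. Its inner loop sees the graph only through MAX CUT instances, and a MAX CUT instance is well represented by a sample of $O(n)$ edges. Is it necessary to read the graph at all?

Sublinear-time algorithms are known for coloring with one more color than the maximum degree [4]. They are also known for colorable graphs in average-case and planted models [15, 18]. For worst-case 3-colorable graphs, the best method we know of cuts the nodes into blocks and colors each block separately. It gives $q$ colors in $\tilde O(n^{7/3}/q^{4/3})$ time, which is quadratic at $q=n^{1/4}$.

In this paper we determine the complexity, up to logarithmic factors, for a wide range of $q$. Fix $\epsilon>0$, and suppose the graph is given by its adjacency matrix.

- A 3-colorable graph can be $q$-colored in $\tilde O(n^2/q)$ expected time whenever $n^{2/9+\epsilon}\le q\le n$ (Theorem 3). In particular, $n^{2/9+\epsilon}$ colors take $O(n^{16/9})$ expected time.
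- For a fixed integer $k\ge2$, the same bound holds for vector $k$-colorable graphs whenever $n^{1-3/(k+1)+\epsilon}\le q\le n$ (Theorem 2).
- For $2\le q\le n/32$, even a vector $q$-coloring of a forest requires $\Omega(n^2/q)$ queries (Theorem 1).

The output is always a proper coloring of the whole graph. Checking a given $q$-coloring involves $\Omega(n^2/q)$ pairs when $q\le n/2$, so in the stated range finding a coloring is essentially no harder than checking one. With adjacency lists, the first algorithm uses $n^{2/9+\epsilon}$ colors and $\tilde O(n+m)$ expected time. We know of no earlier nearly-linear-time algorithm with exponent below $1/4$.

What we give up is in the number of colors. The exponent $2/9$ is not new as a polynomial-time bound: it is what the simpler of Blum's arguments yields when combined with [11]. The hidden constants and logarithmic factors depend on $\epsilon$ and $k$. We do not know whether the exponents of [7, 12, 8] can be reached in subquadratic time.

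## 2 Background and overview

Write $s=n/q$. Our budget is $\tilde O(s)$ queries per node. By Theorem 1 we cannot afford a vector coloring of the whole graph, so we only ever solve semidefinite programs on samples and on small subgraphs.

### 2.1 Graphs of low degree

The algorithm of [11] rounds one vector coloring to many colors at once. Its analysis needs the vector constraint on almost every edge, with a polynomially small fraction of exceptions. We instead split the graph into a large *constant* number of parts, using the rounding of Frieze and Jerrum [9], and recurse on each part. A split needs only constant accuracy, so a linear-size sample of edges suffices. Compounding the splits recovers the exponent of [11] up to $\epsilon$.

Edges become harder to find as the recursion proceeds. We stop working on a part when its edge density falls to about $1/s$, the point at which sampling exceeds the budget. At that same density, a random subset of $s$ nodes is nearly independent, so no more work is needed.

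### 2.2 Graphs of high degree

To go below $n^{1/4}$ we use three ideas of Blum [6]. About half of a typical second neighborhood has one color. Two nodes of different colors have a monochromatic common neighborhood. Independent sets with few neighbors can share colors.

Blum's algorithm also merges two nodes after proving that they have the same color. For us one such proof can cost $s^2$ queries, and there can be nearly $n$ merges. We avoid merging altogether by working with sets that are only *nearly* monochromatic. A matching into a random sample, costing $O(s)$ queries per node, decides what to do with such a set. Either part of the set has few neighbors, or we can extract about $s$ neighbors of which nearly half have one color. In the second case a semidefinite program finds a large independent set among those neighbors.

## 3 Preliminaries

A *vector $k$-coloring* assigns unit vectors $v_i$ to the nodes so that $v_i\cdot v_j\le-1/(k-1)$ for every edge $ij$. A $k$-coloring gives a vector $k$-coloring.

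A *query* asks whether two nodes are adjacent and takes unit time. We write $N_U(X)$ for the set of nodes of $U$ with a neighbor in $X$, and $e(C)$ for the number of edges inside $C$. Let $A\bullet X=\sum_{ij}A_{ij}X_{ij}$ and $\|A\|_1=\sum_{ij}|A_{ij}|$.

Throughout, $k$ and $\epsilon$ are fixed and $n$ is sufficiently large. The notation $\tilde O$ hides powers of $\log n$. *With high probability* means with probability $1-n^{-c}$ for a constant $c$ of our choice.

We use two published results.

**Fact A** ([11]). If $k>2$, the neighbors of any node of a vector $k$-colorable graph induce a vector $(k-1)$-colorable graph.

**Fact B** ([14]; see also [3]). Let $C$ be a symmetric $N\times N$ matrix with zero diagonal and $m$ nonzero entries, where $N\le n+1$, and let $0<\eta<1$. In $(m+N)\,\mathrm{poly}(\eta^{-1}\log n)$ time one can find unit vectors of dimension $\mathrm{poly}(\eta^{-1}\log n)$ whose Gram matrix $X$ satisfies, with high probability,
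$$C\bullet X\le\min\{C\bullet X' : X'\succeq0,\ X'_{ii}=1\}+\eta\|C\|_1 .$$

The solution in [14] is given implicitly by a matrix exponential. A random projection makes the vectors explicit, as in [3].

The next lemma is the reduction of Klein and Lu, stated for the constraints that we need.

**Lemma 1** Consider $O(n^2)$ constraints $A_r\bullet X\le b_r$ on the Gram matrix of $N\le n+1$ unit vectors. Suppose each $A_r$ is symmetric with zero diagonal, $\|A_r\|_1\le3$, and $|b_r|\le3$. Suppose the $A_r$ have $m$ nonzero entries in all. If the constraints are feasible, then in $(m+N)\,\mathrm{poly}(\eta^{-1}\log n)$ time we can find unit vectors that, with high probability, violate no constraint by more than $\eta$.

**Proof** Maintain a probability vector $y$ on the constraints by multiplicative weights, with payoffs $A_r\bullet X_t-b_r\in[-6,6]$. In iteration $t$, apply Fact B to $\sum_r y_rA_r$. By feasibility we obtain $X_t$ with $\sum_r y_r(A_r\bullet X_t-b_r)\le\eta/2$. After $O(\eta^{-2}\log n)$ iterations the average regret is at most $\eta/2$ [2]. So the average of the $X_t$ violates no constraint by more than $\eta$. Its vectors are the scaled concatenations of those found in the iterations. □

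## 4 Vector $k$-colorable graphs

### 4.1 Problem reduction

Let $0<b<1$ and $s=\lceil n^b\rceil$. A *phase with exponent $b$* is a randomized procedure that runs in $\tilde O(ns)$ time and properly colors some of the nodes. With probability at least $1/2$ it must color at least half of the nodes, using $\tilde O(n/s)$ colors.

Our phases query every color class, so they never return an improper coloring. Their time bounds will hold in expectation as long as no high-probability event fails. We abort a phase that exceeds 100 times its bound.

**Lemma 2** Let $0<\beta\le1$. Suppose a class of graphs is closed under induced subgraphs, and has a phase with exponent $\beta-\epsilon$ for every sufficiently small $\epsilon>0$. Then for every fixed $\epsilon>0$ and $n^{1-\beta+\epsilon}\le q\le n$, its graphs can be $q$-colored in $\tilde O(n^2/q)$ expected time.

**Proof** We may assume that $\epsilon$ is small. Let $b=\beta-\epsilon/2$. Given a graph on $N\le n$ nodes, repeat the phase until it succeeds, and recurse on the uncolored nodes with new colors. When a constant number of nodes remain, give each its own color. Summing geometric series, we use at most $N^{1-b}\log^c n$ colors, for some constant $c$, and $\tilde O(N^{1+b})$ expected time.

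Let $N=\lceil(2(n/q)\log^cn)^{1/b}\rceil$. Since $n/q\le n^{b-\epsilon/2}$, we have $N\le n$. Cut the input into at most $2n/N$ blocks of at most $N$ nodes, and color each with its own colors. This takes at most $2nN^{-b}\log^cn\le q$ colors and $\tilde O(nN^b)=\tilde O(n^2/q)$ expected time. □

### 4.2 Bounding the number of queries

The lower bound uses a standard hidden-edge argument, in the spirit of [4].

**Theorem 1** Let $q$ be an integer with $2\le q\le n/32$. Suppose an algorithm finds a vector $q$-coloring of every $n$-node forest with probability at least $2/3$. Then on some forest it makes more than $n^2/(32q)$ queries in expectation.

**Proof** Suppose not, and stop the algorithm before it exceeds $n^2/(8q)$ queries. By Markov's inequality it still succeeds on every forest with probability at least $5/12$.

Make each pair an edge independently with probability $p=16q/n^2$. Since $np\le1/2$, there is a cycle with probability at most $\sum_{j\ge3}(np)^j/(2j)\le1/24$. So the algorithm succeeds on this random graph with probability more than $1/3$.

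Call a pair *forbidden* if its output vectors have inner product greater than $-1/(q-1)$. Any $q+1$ nodes contain a forbidden pair, since otherwise the sum of their vectors would have negative squared length. By Turán's theorem there are at least $n^2/(2q)-n/2\ge n^2/(4q)$ forbidden pairs. At least $n^2/(8q)$ of them were not queried. Given the answers, each of these is independently an edge with probability $p$. The success probability is therefore at most $e^{-2}<1/3$, a contradiction. □

For constant $q$ this shows that the program studied by Klein and Lu needs $\Omega(n^2)$ queries, even when it is solved only to constant accuracy.

### 4.3 The algorithm

Nodes of low degree are handled by a procedure SPARSE, which is described in the next subsection.

**Lemma 3** Fix real numbers $k>2$ and $\zeta>0$, and let $1\le s\le n$ and $\Delta\ge1$. Suppose a set $W$ of at most $n$ nodes induces a vector $k$-colorable graph, and $e(W)\le n\Delta$. Then SPARSE$(W,\Delta,s)$ takes $\tilde O(ns)$ expected time and uses $O(n/s+\Delta^{1-2/k+\zeta})$ colors. With probability at least $0.9$ it colors all but $n/8$ nodes of $W$.

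For nodes of high degree we follow Wigderson [17] and recurse on a neighborhood. Let $k\ge3$ be an integer, and let
$$\beta=3/(k+1),\qquad s=\lceil n^{\beta-\epsilon}\rceil,\qquad \Delta=\lceil n^{k/(k+1)}\rceil,$$
where $\epsilon<1/(k+1)$. The procedure PHASE is as follows.

1. Let $U$ be the set of all nodes, and let $W=\emptyset$.
2. While $U\neq\emptyset$, take any $v\in U$ and query it against $O((n/\Delta)\log n)$ random nodes of $U$. With high probability this establishes one of the following.
   - (a) The node $v$ has at most $2\Delta$ neighbors in $U$. Move $v$ from $U$ to $W$.
   - (b) The node $v$ has at least $\Delta$ neighbors in $U$. List them and remove $\Delta$ of them from $U$. Color these with $\lceil\Delta/s\rceil$ new colors, using the algorithm for $k-1$.
3. Call SPARSE$(W,2\Delta,s)$.

**Theorem 2** Fix an integer $k\ge2$ and $\epsilon>0$. For $n^{1-3/(k+1)+\epsilon}\le q\le n$, a vector $k$-colorable graph given by its adjacency matrix can be $q$-colored in $\tilde O(n^2/q)$ expected time.

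**Proof** We use induction on $k$. By Lemma 2 it suffices to give a phase with exponent $3/(k+1)-\epsilon$.

A vector 2-colorable graph is vector $k'$-colorable for every $k'>2$. So for $k=2$ the phase is a single call to SPARSE, with $\Delta=n$, with $k'$ close to 2, and with $\zeta$ small.

Let $k\ge3$. By Fact A, the set colored in step 2(b) is vector $(k-1)$-colorable. Since $s\le\Delta^{3/k-\epsilon/2}$, the induction hypothesis colors it in $\tilde O(\Delta s)$ expected time. Step 2(b) occurs at most $n/\Delta$ times. Thus it uses $O(n/s)$ colors and $\tilde O(ns)$ time in all. Testing degrees and listing neighbors take $\tilde O(n^2/\Delta)$ time, and $n/\Delta\le s$.

Each node of $W$ has at most $2\Delta$ neighbors among the nodes that enter $W$ later, so $e(W)\le2n\Delta$. Finally $\Delta^{1-2/k}=O(n^{1-\beta})$. Hence Lemma 3, with $\zeta=\epsilon$, finishes the phase with $O(n/s)$ colors. □

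### 4.4 The splitting method

It remains to describe SPARSE. Let $\kappa=k/(k-2)$.

**Lemma 4** Fix $k>2$ and $0<\xi<\kappa$. There are constants $R\ge 2$ and $c$ with the following property, where $\gamma=R^{-(\kappa-\xi)}$. Let $C$ induce a vector $k$-colorable graph. Given $M=\lceil c(|C|+\log n)\rceil$ independent uniformly random edges inside $C$, we can split $C$ into $R$ parts in $\tilde O(|C|)$ time. With high probability at most $\gamma\,e(C)$ edges lie inside parts.

**Proof** Let $\rho=-1/(k-1)$, so that $2/(1+\rho)-1=\kappa$. Choose a constant $\theta\in(0,1)$ so small that
$$\frac{2(1-\theta)}{1+\rho+\theta}-1\ge\kappa-\xi/2 .$$
By Lemma 1, find unit vectors with $v_i\cdot v_j\le\rho+\theta$ on every sampled edge. Draw standard Gaussian vectors $g_1,\dots,g_R$, and put node $i$ in the part $a$ that maximizes $g_a\cdot v_i$.

Let $t=\sqrt{2(1-\theta)\ln R}$. For large $R$, a standard Gaussian exceeds $t$ with probability at least $R^{-1+\theta/2}$. So $\max_a g_a\cdot v_i<t$ with probability at most $\exp(-R^{\theta/2})$. For a sampled edge $ij$ we have $\|v_i+v_j\|^2\le2(1+\rho+\theta)$. Hence for each $a$,
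$$\Pr[g_a\cdot(v_i+v_j)\ge2t]\le e^{-t^2/(1+\rho+\theta)}\le R^{-1-\kappa+\xi/2}.$$
The edge therefore lies inside a part with probability at most $R^{-\kappa+\xi/2}+2\exp(-R^{\theta/2})$. This is at most $\gamma/4$ if $R$ is large enough.

Take the best of $O(\log n)$ roundings. With high probability it leaves at most $\gamma M/2$ samples inside parts. Now consider a fixed partition with more than $\gamma\,e(C)$ edges inside parts. By the Chernoff bound, it leaves at most $\gamma M/2$ samples inside parts with probability at most $e^{-\gamma M/8}$. There are at most $R^{|C|}$ partitions, so a union bound completes the proof for large $c$. □

Choose $\xi$ with $1/(\kappa-\xi)\le1-2/k+\zeta$, and let $L=\lceil\log(200\Delta)/\log(1/\gamma)\rceil$. The procedure SPARSE$(W,\Delta,s)$ is as follows.

1. Make $W$ the only active class.
2. Repeat $L$ times. For each nonempty active class $C$, with $M$ as in Lemma 4:
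   - (a) Query $400Ms$ random pairs from $C\times C$.
   - (b) If fewer than $M$ are edges, retire $C$. Otherwise apply Lemma 4 to the first $M$ edges, and replace $C$ by its parts.
3. Reserve $\lceil|C|/s\rceil$ colors for each retired or active class $C$. Give each node of $C$ one of them at random.
4. Query all pairs with the same color, and uncolor one endpoint of each edge found.

**Proof of Lemma 3** There are at most $R^L=O(\Delta^{1-2/k+\zeta})$ classes, and hence at most $R^L+n/s$ colors. Each repetition of step 2 takes $\tilde O(ns)$ time, and $L=O(\log n)$. Step 4 makes at most $ns$ queries in expectation.

Which queries in step 2(a) hit an edge is independent of which edges they hit. So Lemma 4 receives independent uniform edges. With high probability, the active classes therefore end with at most $\gamma^Ln\Delta\le n/200$ edges in all.

If $e(C)\ge|C|^2/(400s)$, step 2(a) finds at least $2M$ edges in expectation. So with high probability every retired class has $e(C)<|C|^2/(400s)$. In step 3 such a class receives at most $|C|/400$ monochromatic edges in expectation.

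The expected number of monochromatic edges is thus at most $3n/400$. It exceeds $n/8$ with probability at most $0.06$. □

## 5 3-colorable graphs

In this section we give a phase with exponent $7/9-\epsilon$, for any fixed $0<\epsilon\le1/10$.

### 5.1 Definitions

Let
$$s=\lceil n^{7/9-\epsilon}\rceil,\qquad \Delta=\lceil n^{2/3}\rceil,\qquad \Psi=\lceil s^2/n\rceil,\qquad \eta=1/\ln^2n,\qquad \delta=\eta/20 .$$
For large $n$ these satisfy
$$\Psi\le\frac{\Delta^2}{2s},\qquad \frac{\Psi}{\Delta}\le\frac{\delta}{2},\qquad n\le\Psi\Delta,\qquad \Psi\le\Delta\le s. \tag{1}$$

Fix a 3-coloring of the graph, called the *hidden coloring*. It is used only in the analysis. The algorithm maintains a set $U$ of unprocessed nodes. We need three kinds of subsets of $U$.

- A set $X$ is *pure* if $|X|=\Psi$ and all but $3\delta\Psi$ of its nodes have the same hidden color.
- A set $Y$ is *rich* if $\delta s/2\le|Y|\le2s$ and at least $(1/2-\eta)|Y|$ of its nodes have the same hidden color.
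- A set $P$ is a *piece* if it is independent, $|P|\ge\Psi/4$, and $|N_U(P)|\le512s$.

### 5.2 Bounding the independent sets

A rich set yields a large independent set. The rounding below is of the kind used by Alon and Kahale [1] and Halperin [10].

**Lemma 5** Given a graph with $N\le n$ nodes and $m'$ edges, we can find an independent set in $\tilde O(N+m')$ time. If the graph has an independent set of size at least $(1/2-\eta)N$, then with high probability the set found has size at least $\eta N$.

**Proof** We seek unit vectors $v_0,v_1,\dots,v_N$. Writing $a_i=v_0\cdot v_i$, the constraints are
$$a_i+a_j+v_i\cdot v_j\le-1\ \text{ for every edge } ij,\qquad \frac1N\sum_ia_i\ge-2\eta .$$
They are satisfied by taking $v_i=v_0$ on the large independent set and $v_i=-v_0$ elsewhere. Apply Lemma 1 with error $\eta$.

Every edge then has $a_i+a_j\le\eta$, so $\{i:a_i>\eta\}$ is independent. If this set has at least $\eta N$ nodes, we are done. Otherwise the positive $a_i$ sum to at most $2\eta N$. Since $\sum_i a_i\ge-3\eta N$, the negative $a_i$ sum to at least $-5\eta N$. So $B=\{i:a_i\ge-10\eta\}$ has at least $N/2$ nodes.

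An edge $ij$ inside $B$ has $\|v_i+v_j\|^2\le42\eta$. For a standard Gaussian vector $g$, it follows that $\Pr[g\cdot(v_i+v_j)\ge2]\le e^{-1/(21\eta)}$. Thus $\{i\in B:g\cdot v_i\ge1\}$ is independent with high probability. Its expected size exceeds $0.15|B|$, so with constant probability its size is at least $0.05|B|\ge\eta N$. Repeat $O(\log n)$ times, checking each candidate for independence. □

### 5.3 The algorithm

The work on nodes of high degree is done by a procedure ROUND, which is described in the next subsection.

**Lemma 6** Suppose every node of the nonempty set $U$ has at least $\Delta$ neighbors in $U$. With high probability ROUND$(U)$ does one of the following.

- (i) It returns a piece, in $\tilde O(\Psi s)$ time.
- (ii) It returns an independent subset of $U$ of size at least $\eta\delta s/2$, in $\tilde O(s^2)$ time.

The procedure PHASE3 is as follows.

1. Let $U$ be the set of all nodes, and let $W=\emptyset$.
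2. While $U\ne\emptyset$ do:
   - (a) Estimate the degree in $U$ of every node of $U$, using $O((n/\Delta)\log n)$ random queries each. Move the nodes of low estimated degree to $W$. With high probability the nodes moved had degree at most $4\Delta$, and the others had degree at least $2\Delta$.
   - (b) While $U\neq\emptyset$ and at most $\Delta$ nodes have left $U$ since the estimates were made, call ROUND$(U)$ and remove its output from $U$. In case (i) set the piece aside. In case (ii) give the set a new color.
3. Call SPARSE$(W,4\Delta,s)$.
4. Give each piece one of $Q=\lceil2^{19}n/s\rceil$ new colors at random. Query all pairs of nodes that lie in different pieces of the same color. For each edge found, uncolor the endpoint in the later piece.

**Theorem 3** Fix $\epsilon>0$.

- (a) For $n^{2/9+\epsilon}\le q\le n$, a 3-colorable graph given by its adjacency matrix can be $q$-colored in $\tilde O(n^2/q)$ expected time.
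- (b) A 3-colorable graph with $m$ edges, given by adjacency lists, can be colored with at most $n^{2/9+\epsilon}$ colors in $\tilde O(n+m)$ expected time.

**Proof** (a) By Lemma 2 it suffices to show that PHASE3 is a phase.

Step 2(a) is executed at most $n/\Delta+1$ times. Its total cost is $\tilde O(n^3/\Delta^2)=\tilde O(n^{5/3})$, which is within $\tilde O(ns)$. The condition in step 2(b) ensures that every degree in $U$ is at least $\Delta$ whenever ROUND is called.

Case (i) of Lemma 6 occurs at most $4n/\Psi$ times, and case (ii) occurs $\tilde O(n/s)$ times. Each case therefore costs $\tilde O(ns)$ in all, and step 2 uses $\tilde O(n/s)$ colors.

As in Theorem 2, $e(W)\le4n\Delta$. Apply Lemma 3 with $k=3$ and $\zeta=\epsilon$. Step 3 uses $O(n/s+\Delta^{1/3+\epsilon})=O(n/s)$ colors. With probability at least $0.9$ it leaves at most $n/8$ nodes uncolored.

Step 4 makes at most $n^2/Q=O(ns)$ queries in expectation. Suppose it uncolors a node because of an earlier piece $P$. That node belonged to $N_U(P)$ when $P$ was removed, and its piece received the same color as $P$. The expected number of nodes uncolored is therefore at most
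$$\frac{4n}{\Psi}\cdot\frac{512s}{Q}\le\frac{2^{11}n^2}{sQ}\le\frac n{256}.$$
It exceeds $n/8$ with probability at most $1/32$. So with probability more than $1/2$, at most $n/4$ nodes are left uncolored.

(b) We implement PHASE3 in $\tilde O(n+m)$ time. Let $D=16m/n$. Postpone to a later phase the nodes of degree more than $D$, of which there are at most $n/8$.

In SPARSE we now sample directly from the edges of each class, retire only classes with no edges, and use one color per class. This takes $\tilde O(n+m)$ time and preserves the guarantees of Lemma 3. The checks in step 4 take one pass over the edges.

If $D\le\Delta$, put all the remaining nodes in $W$ and skip step 2. Otherwise, a random neighbor in $U$ costs $O(D/\Delta)$ expected time, by rejection sampling from a list. So does a random edge inside $U$. Step 2(a) costs $\tilde O((n/\Delta)\cdot nD/\Delta)=\tilde O(nD)$ in all.

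In ROUND, we replace the queries from any node by a scan of its list. By (1), case (i) then costs $\tilde O(sD/\Delta+n+\Psi D)=\tilde O(\Psi D)$, and case (ii) costs $\tilde O(sD)$. The total is $\tilde O(nD)=\tilde O(m)$.

Repeat the phase on the uncolored nodes, with $\epsilon/2$ in place of $\epsilon$. There are $O(\log n)$ phases in expectation, and they use $\tilde O(n^{2/9+\epsilon/2})$ colors. □

### 5.4 Two-step walks

It remains to describe ROUND. Throughout this subsection, degrees and neighborhoods are taken in $U$, and every degree is at least $\Delta$. A random neighbor or a random edge can then be found with $O(n/\Delta)$ expected queries.

Let $p_v$ be the distribution of the end of a two-step random walk from $v$. For every node $t$,
$$p_v(t)\le\frac1\Delta\qquad\text{and}\qquad p_v(t)\le\frac{|N_U(v)\cap N_U(t)|}{\Delta^2}. \tag{2}$$

The procedure TRIAL produces one candidate $Y$ for a rich set and up to two candidates $X_1,X_2$ for a pure set. Each step uses fresh samples.

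1. Let $v$ be a random endpoint of a random edge.
2. Draw $c's\lceil\ln n\rceil$ samples from $p_v$, for a large constant $c'$. Let $T$ be the set of nodes drawn at least $c'\lceil\ln n\rceil$ times.
3. Let $Y$ be the set of distinct nodes among $\ell=\lceil\delta s\rceil$ samples from $p_v$.
4. Draw $t$ from $p_v$. If $v$ and $t$ have at least $\Psi$ common neighbors, let $X_1$ consist of $\Psi$ of them.
5. Draw $\lceil4\Psi/\delta\rceil$ samples from $p_v$. If they include $\Psi$ distinct nodes of $T$, let $X_2$ consist of the first $\Psi$ of these.

**Lemma 7** TRIAL takes $\tilde O(\Psi s)$ expected time. With probability $\Omega(\delta^3)$, either $Y$ is rich or one of $X_1,X_2$ is pure.

**Proof** The time is $\tilde O(sn/\Delta+n)$, which is $\tilde O(\Psi s)$ by (1).

Consider the walk $v,y,t$ with $v$ chosen as in step 1. Given $y$, the nodes $v$ and $t$ are independent uniform neighbors of $y$. These neighbors have only two hidden colors, so $v$ and $t$ agree with probability at least $1/2$. Hence with probability at least $\delta$ over $v$, the hidden color of $v$ has mass at least $1/2-\delta$ under $p_v$. Fix such a $v$, and call its color red.

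By the Chernoff bound, with high probability $p_v(t)\ge1/(2s)$ for all $t\in T$, and $p_v(t)\le2/s$ for all $t\notin T$. Assume this. Let $T'$ be the set of nodes of $T$ that are not red. There are three cases.

*Case 1: $p_v(T)\le\delta$.* Call a sample in step 3 *bad* if it lies in $T$ or equals another sample. Each sample is bad with probability at most $\delta+2(\ell-1)/s\le3\delta$. So with probability at least $3/4$, at most $12\delta\ell$ samples are bad. With high probability at least $(1/2-2\delta)\ell$ samples are red. If both hold, then $\ell/2\le|Y|\le\ell$, and $Y$ has at least $(1/2-14\delta)\ell$ red nodes. Thus $Y$ is rich.

*Case 2: $p_v(T')\ge\delta^2$.* With probability at least $\delta^2$, the node $t$ of step 4 lies in $T'$. By (2) and (1), it then has at least $\Delta^2/(2s)\ge\Psi$ common neighbors with $v$. Since $v$ and $t$ have different hidden colors, all of these have the third color. Thus $X_1$ is pure.

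*Case 3: $p_v(T)>\delta$ and $p_v(T')<\delta^2$.* Suppose step 5 has collected fewer than $\Psi$ nodes so far. By (2) and (1), the uncollected nodes of $T$ have mass at least $\delta-\Psi/\Delta\ge\delta/2$. So with high probability step 5 collects $\Psi$ nodes. Whatever has happened before, each new node lies in $T'$ with probability at most $\delta^2/(\delta/2)=2\delta$. With high probability at most $3\delta\Psi$ of them do, and $X_2$ is pure. □

Two procedures act on a candidate $X$ of size $\Psi$. The first is cheap and looks for a piece. The procedure TEST$(X)$ is as follows.

1. Query all pairs in $X$, and delete the nodes of a maximal matching. If fewer than $\Psi/2$ nodes remain, discard the candidate. Otherwise let $X'$ be the remaining set, which is independent.
2. Form $Z$ by including each node of $U$ independently with probability $\Psi/(32s)$.
3. Query all pairs in $X'\times Z$, and find a maximal matching between $X'$ and $Z$.
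4. If the matching has at most $\Psi/4$ edges, return the unmatched nodes of $X'$.

The second is expensive and looks for a rich set. Let $h=\lceil s/\Psi\rceil$. The procedure EXPAND$(X')$ is as follows.

1. Take the nodes of $X'$ in a fixed order. Each one is queried against all of $U$. It *claims* its first $h$ unclaimed neighbors, or all of them if there are fewer. A node that claims $h$ neighbors is *full*.
2. Return the set of nodes claimed by full nodes.

**Lemma 8** TEST takes $O(\Psi s)$ expected time, and EXPAND takes $O(s^2)$ time. With high probability both of the following hold.

- (a) Any set returned by TEST is a piece.
- (b) If $X$ is pure, then either TEST returns a set, or EXPAND returns a rich set.

**Proof** The time bounds follow from $n\Psi=O(s^2)$, which gives $\mathbb E|Z|=O(s)$, and from $n\le\Psi s$.

(a) A returned set $P$ is independent and has at least $\Psi/4$ nodes. By maximality, all of its neighbors in $Z$ are matched. So it has at most $\Psi/4$ neighbors in $Z$.

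Now take any fixed subset of $X'$ with more than $512s$ neighbors in $U$. It has more than $16\Psi$ neighbors in $Z$ in expectation. It has fewer than $8\Psi$ with probability at most $e^{-2\Psi}$. A union bound over the at most $2^\Psi$ subsets shows that $|N_U(P)|\le512s$ with high probability.

(b) Say that all but $3\delta\Psi$ nodes of $X$ are red. Every edge inside $X$ has an endpoint that is not red. So step 1 of TEST deletes at most $6\delta\Psi$ nodes, and the candidate is not discarded.

Let $B$ be the set of all nodes that EXPAND would claim. Then $|B|\le h\Psi\le2s$, and $B$ does not depend on $Z$. The expectation of $|B\cap Z|$ is at most $\Psi/16$, so with high probability $|B\cap Z|\le\Psi/8$.

Suppose fewer than $\Psi/8$ nodes are full. A node that is not full has all its neighbors in $B$. So every edge of the matching in TEST either has a full endpoint in $X'$ or has an endpoint in $B\cap Z$. The matching then has at most $\Psi/4$ edges, and TEST returns a set.

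Otherwise EXPAND returns a set $Y$ with $s/8\le h\Psi/8\le|Y|\le2s$. At most $3\delta\Psi h\le24\delta|Y|$ of its nodes were claimed by nodes that are not red. The rest have a red neighbor, so they have one of the other two hidden colors. One of those colors covers at least $(1/2-12\delta)|Y|$ nodes. Thus $Y$ is rich. □

The procedure ROUND$(U)$ is as follows.

1. Run TRIAL $O(\delta^{-3}\log n)$ times.
2. Run TEST on every candidate $X_1$ and $X_2$. If any call returns a set, return that set and stop.
3. Run EXPAND on every candidate that was not discarded.
4. For every set $Y$ produced by TRIAL or EXPAND, query all pairs in $Y$ and apply Lemma 5. Return the largest independent set found.

**Proof of Lemma 6** Steps 1 and 2 take $\tilde O(\Psi s)$ time with high probability. If the procedure stops in step 2, its output is a piece by Lemma 8(a).

Otherwise it runs steps 3 and 4, which take $\tilde O(s^2)$ time. By Lemma 7, with high probability some trial produced a rich set or a pure set. No call to TEST returned a set, so by Lemma 8(b) a pure set gives rise to a rich set in step 3. In either case step 4 is applied to a rich set. By Lemma 5 it finds an independent set of size at least $\eta\delta s/2$. □
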